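# RECOVERY FROM CORRUPTED DATA: A SHORT PATHWISE PROOF FOR FISHER–RAO RESIDUAL FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the recovery theorem for Fisher–Rao Residual Flow Matching (FRRF; Anonymous, 2027). The original proof tracks a random contraction factor and its interaction with the other errors of a round. We show that, for all weights simultaneously, the simulation error is bounded by the penalized movement norm plus a small additive remainder. A minimum-distance comparison then contracts the observation error by the fixed factor $1/\sqrt2$, up to additive errors, on every sample path. This proves the full theorem, with the same rate and simulation budget, under weaker hypotheses: the comparator may depend on the simulations, and the solver need only be accurate in expectation.

## 1 INTRODUCTION

An instrument can often be simulated even when the signals it measures are never seen directly. Let $\mu^\star$ be the law of those signals and $K(\cdot\mid x)$ the measurement kernel. The task is to learn $\mu^\star$ from independent observations

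$$Y_1,\dots,Y_n\sim p^\star=K\mu^\star,\qquad K\mu(dy)=\int K(dy\mid x)\,\mu(dx).$$

FRRF (Anonymous, 2027) proceeds in rounds. It draws $N$ candidates from the current generator, simulates $m$ measurements of each, reweights the candidates to match the data, and trains the generator toward the reweighted law. Theorem 1 of that paper bounds the squared error after $T$ rounds by a multiple of $2^{-T}F_0+1/n+\varepsilon^2$, where $F_0$ is the initial error and $\varepsilon$ the computational accuracy.

The difficulty is that the weights can overfit the simulations. Over all weights, the worst simulation error is that of the worst single candidate, which does not decrease with $N$. A proof must therefore use the penalty that FRRF places on moving the weights away from uniform.

**A random factor complicates the round.** Cauchy–Schwarz bounds the simulation error caused by reweighting by the movement times a random noise level. In the original proof, that noise level goes on to multiply the incoming error, the comparator's error and cost, the solver error, and the simulation noise itself. These products are controlled through conditional and mixed moments.

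**Boundedness makes the noise additive.** The features lie in the unit ball, so the simulation error never exceeds $2$. If the scaled movement exceeds $2$, it already bounds the error. Otherwise, replacing the noise level by a constant costs only its upward fluctuation, which has order $N^{-1/2}$. This case distinction removes the random factor before the optimization problem is considered.

### 1.1 Related Work

**The original proof.** The only earlier proof we know is in Appendix B.1 of Anonymous (2027). The theorem, the halfway comparator, and the iteration of norms rather than squares come from there. So do the splitting of the simulation error around uniform weights and the fourth-moment expansion, both of which we reprove. Our contribution is the additive bound of Lemma 1 and the shorter argument it permits.

**Minimum distance and penalties that dominate noise.** Comparing an empirical minimizer with a competitor through the triangle inequality is standard; see Briol et al. (2019) and Chérief-Abdellatif & Alquier (2022, Theorem 3.1) for maximum mean discrepancy (MMD). Bounding the effect of a perturbed matrix by a multiple of the solution norm underlies robust least squares (El Ghaoui & Lebret, 1997; Chandrasekaran et al., 1998). Subtracting a penalty inside a supremum is the idea behind offset processes (Liang et al., 2015), and Lemma 1 is an elementary bound in that spirit. Hirshberg (2021) studies penalized least squares with noisy columns through Gaussian widths. We invoke no result from these works.

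## 2 PRELIMINARIES

**Observation means.** Fix a data-independent kernel whose measurable feature map $\phi$ takes values in the unit ball of a real separable Hilbert space. Write

$$\psi(x)=\mathbb E_{Y\sim K(\cdot\mid x)}\phi(Y),\qquad m_{K\nu}=\mathbb E_\nu\psi,\qquad m^\star=m_{K\mu^\star},\qquad \widehat m=\frac1n\sum_{j=1}^n\phi(Y_j).$$

The observation criterion is $F_{\mathrm M}(\nu)=\frac12\|m^\star-m_{K\nu}\|^2\le2$. All random choices are assumed measurable, and $\|\cdot\|_{L^2}$ is taken over the data and the algorithm together. For independent $Z_1,\dots,Z_L$ in the unit ball, the cross terms vanish in expectation, so

$$\mathbb E\Big\|\frac1L\sum_{l=1}^L(Z_l-\mathbb EZ_l)\Big\|^2=\frac1{L^2}\sum_{l=1}^L\big(\mathbb E\|Z_l\|^2-\|\mathbb EZ_l\|^2\big)\le\frac1L.\tag{1}$$

**One learning round.** Given the data and the past, round $k$ draws independent candidates $X_{k1},\dots,X_{kN}\sim\mu_k$. Given these as well, it draws independent simulations $Y_{kij}\sim K(\cdot\mid X_{ki})$ for $i\le N$ and $j\le m$. Let

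$$\mathcal S=\Big\{\omega\in[0,\infty)^N:\frac1N\sum_i\omega_i=1\Big\},\qquad \|u\|_\lambda^2=\frac1N\sum_iu_i^2.$$

With $\widehat\psi_{ki}=m^{-1}\sum_j\phi(Y_{kij})$, the exact and simulated means of $\omega\in\mathcal S$ are

$$M_k(\omega)=\frac1N\sum_i\omega_i\psi(X_{ki}),\qquad \widehat M_k(\omega)=\frac1N\sum_i\omega_i\widehat\psi_{ki}.$$

Both lie in the unit ball. For a feasible set $\mathcal A_k\subseteq\mathcal S$ and a step size $0<\eta_k\le\eta_{\max}$, both possibly random, the solver returns $\widehat\omega_k\in\mathcal A_k$ as an approximate minimizer of

$$\widehat J_k(\omega)=\tfrac12\|\widehat m-\widehat M_k(\omega)\|^2+\frac1{2\eta_k}\|\omega-\mathbf 1\|_\lambda^2.$$

Training then produces $\mu_{k+1}$.

**Solver and realization errors.** Define $\varepsilon_{\mathrm{opt},k}=\widehat J_k(\widehat\omega_k)-\inf_{\mathcal A_k}\widehat J_k$ and

$$g_k=\min\big\{\|m_{K\mu_{k+1}}-M_k(\widehat\omega_k)\|,\ \|m_{K\mu_{k+1}}-\widehat M_k(\widehat\omega_k)\|\big\}.$$

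Anonymous (2027) defines $g_k$ by the first distance in Appendix B and by the second in Section 4. Taking the minimum covers both readings.

## 3 FROM A UNIFORM SIMULATION BOUND TO RECOVERY

**A good correction must be halfway feasible.** Assume that for each $k<T$ there is a random $c_k\in\mathcal S$ with

$$\tfrac12(\mathbf 1+c_k)\in\mathcal A_k\ \text{a.s.},\qquad \mathbb E\Big[\underbrace{\|M_k(c_k)-m^\star\|^2}_{\text{mismatch}}+\underbrace{\eta_k^{-1}\|c_k-\mathbf 1\|_\lambda^2}_{\text{movement}}\Big]\le\varepsilon_{\mathrm{cov}}^2.\tag{2}$$

The original coverage condition implies (2). It uses a lower bound $\eta_{\min}\le\eta_k$ in place of $\eta_k$, and it also requires $c_k$ to be chosen before the round's simulations.

**Theorem 1 (Recovery).** *Let $\varepsilon>0$, and assume (2) with $\varepsilon_{\mathrm{cov}}\le\varepsilon$. Suppose that $\mathbb E\,\varepsilon_{\mathrm{opt},k}\le\bar\varepsilon_{\mathrm{opt}}$ for all $k<T$, and that*

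$$\varepsilon_{\mathrm{fit}}:=\sqrt{2\bar\varepsilon_{\mathrm{opt}}}+\sup_{k<T}\|g_k\|_{L^2}\le\varepsilon,\qquad N\ge\varepsilon^{-2},\qquad m\ge\max\{1,\eta_{\max}\}.$$

*Then, with $F_0=\mathbb EF_{\mathrm M}(\mu_0)$,*

$$\mathbb EF_{\mathrm M}(\mu_T)\le1000\Big[2^{-T}F_0+\frac1n+\varepsilon^2\Big].\tag{3}$$

*If also $F_{\mathrm M}(\nu)\ge\alpha_{\mathrm{inv}}\mathrm{KL}(\mu^\star\|\nu)$ on the output class for some $\alpha_{\mathrm{inv}}>0$, then*

$$\mathbb E\,\mathrm{KL}(\mu^\star\|\mu_T)\le\frac{1000}{\alpha_{\mathrm{inv}}}\Big[2^{-T}F_0+\frac1n+\varepsilon^2\Big].\tag{4}$$

*In particular, $\varepsilon\lesssim n^{-1/2}$ and $T\ge\log_2(2n)$ give $\mathbb E\,\mathrm{KL}(\mu^\star\|\mu_T)\lesssim1/(\alpha_{\mathrm{inv}}n)$.*

The complete proof is in Appendices A.1–A.3. Lemma 1 bounds the estimation error for all weights at once. Applying it to the selected weights and to the halfway comparator gives the recurrence

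$$r_{k+1}\le r_k/\sqrt2+z_k,\qquad r_k=\|m^\star-m_{K\mu_k}\|,$$

where $z_k$ is a sum of small errors. It remains only to sum a geometric series.

**What becomes simpler.** The two arguments compare as follows.

| | Original proof | This proof |
|---|---|---|
| Output of the noise lemma | Seven conditional moment bounds, including a mixed moment | One uniform inequality with one $L^2$ bound |
| Contraction factor | Random, averaged by conditioning | The constant $1/\sqrt2$ |
| Quantity iterated | Distance to $\widehat m$, converted at both ends | Distance to $m^\star$ |
| Comparator | Chosen before the simulations | May depend on them |
| Solver error | Bounded almost surely | Bounded in expectation |

The original proof uses the last two restrictions to separate the comparator and solver errors from the random factor. Once that factor is gone, they are unnecessary.

## 4 CONCLUSION AND LIMITATIONS

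Because the features are bounded, the movement penalty absorbs the simulation noise up to an additive remainder, and FRRF recovery reduces to a minimum-distance comparison. As in the original theorem, coverage, fitting accuracy, and inverse stability are hypotheses. We do not verify them for any particular generator, and we have not optimized the constants.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proof has not been checked by a proof assistant.

## A THEORY

Section A.1 proves the uniform bound, Section A.2 applies it round by round, and Section A.3 deduces Theorem 1. Section A.4 records two complements that the proof does not use.

### A.1 THE MOVEMENT BOUNDS THE SIMULATION ERROR

**Lemma 1 (One remainder for all weights).** *In each round there is a random variable $\Delta_k\ge0$ with $\|\Delta_k\|_{L^2}\le n^{-1/2}+3N^{-1/2}$ such that, simultaneously for all $\omega\in\mathcal S$,*

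$$\|\widehat m-m^\star\|+\|\widehat M_k(\omega)-M_k(\omega)\|\le\frac{\|\omega-\mathbf 1\|_\lambda}{\sqrt m}+\Delta_k.\tag{5}$$

*Proof.* Put

$$e_i=\widehat\psi_{ki}-\psi(X_{ki}),\qquad \bar e=\frac1N\sum_ie_i,\qquad W=\frac1N\sum_im\|e_i\|^2,$$

and take $\Delta_k=\|\widehat m-m^\star\|+\|\bar e\|+(W-1)_+$.

*The inequality.* Let $t=\|\omega-\mathbf 1\|_\lambda/\sqrt m$. If $t\ge2$, then (5) holds because $\widehat M_k(\omega)$ and $M_k(\omega)$ lie in the unit ball. If $t<2$, then Cauchy–Schwarz and $\sqrt W\le1+\frac12(W-1)$ give

$$\|\widehat M_k(\omega)-M_k(\omega)\|=\Big\|\bar e+\frac1N\sum_i(\omega_i-1)e_i\Big\|\le\|\bar e\|+t\sqrt W\le\|\bar e\|+t+(W-1)_+.$$

*The remainder.* By (1), $\mathbb E\|\widehat m-m^\star\|^2\le1/n$. For the other two terms, condition on the data, the past, and the candidates. Then (1) gives $\mathbb E\|\bar e\|^2\le1/N$ and $\mathbb EW\le1$.

Fix $i$ and write $me_i=\sum_{j\le m}\xi_j$, where $\xi_j=\phi(Y_{kij})-\psi(X_{ki})$. These vectors are independent and centered, with $\mathbb E\|\xi_j\|^2\le1$ and $\|\xi_j\|\le2$. Hence

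$$\mathbb E\|me_i\|^4=\sum_{a,b,c,d}\mathbb E\big[\langle\xi_a,\xi_b\rangle\langle\xi_c,\xi_d\rangle\big]\le4m+3m(m-1)\le4m^2.$$

Indeed, a term vanishes if some index occurs exactly once. The $m$ terms with four equal indices are each at most $4$, and the $3m(m-1)$ terms with two distinct pairs are each at most $1$.

Thus $W$ averages $N$ independent variables with second moments at most $4$. Since $\mathbb EW\le1$,

$$\mathbb E(W-1)_+^2\le\operatorname{Var}W\le4/N.$$

Remove the conditioning and add the three $L^2$ bounds. □

### A.2 ONE ROUND, ON EVERY SAMPLE PATH

**Theorem 2 (Recovery with separate error terms).** *Assume (2) and $m\ge\max\{1,\eta_{\max}\}$, and define $\varepsilon_{\mathrm{fit}}$ as in Theorem 1. Then*

$$\sqrt{2\,\mathbb EF_{\mathrm M}(\mu_T)}\le2^{-T/2}\sqrt{2F_0}+\frac9{\sqrt n}+\frac{30}{\sqrt N}+7\varepsilon_{\mathrm{cov}}+5\varepsilon_{\mathrm{fit}}.\tag{6}$$

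*Proof. Comparison.* Let $r_k=\|m^\star-m_{K\mu_k}\|$. Fix a round, set $\bar\omega=\frac12(\mathbf 1+c_k)$, and write

$$D(\omega)=\|m^\star-M_k(\omega)\|,\qquad \widehat D(\omega)=\|\widehat m-\widehat M_k(\omega)\|,\qquad P(\omega)=\frac{\|\omega-\mathbf 1\|_\lambda}{\sqrt{\eta_k}}.$$

Then $2\widehat J_k=\widehat D^2+P^2$. Since $\eta_k\le m$, the right side of (5) is at most $P(\omega)+\Delta_k$.

It follows that both $M_k(\widehat\omega_k)$ and $\widehat M_k(\widehat\omega_k)$ lie within $\widehat D(\widehat\omega_k)+P(\widehat\omega_k)+\Delta_k$ of $m^\star$. One of them lies within $g_k$ of $m_{K\mu_{k+1}}$. Therefore

$$\begin{aligned}
r_{k+1}-g_k-\Delta_k
&\le\widehat D(\widehat\omega_k)+P(\widehat\omega_k)\le2\sqrt{\widehat J_k(\widehat\omega_k)}\\
&\le2\sqrt{\widehat J_k(\bar\omega)}+2\sqrt{\varepsilon_{\mathrm{opt},k}}&&\text{since }\bar\omega\in\mathcal A_k\\
&\le\sqrt2\,\big[\widehat D(\bar\omega)+P(\bar\omega)\big]+2\sqrt{\varepsilon_{\mathrm{opt},k}}\\
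&\le\sqrt2\,\big[D(\bar\omega)+2P(\bar\omega)+\Delta_k\big]+2\sqrt{\varepsilon_{\mathrm{opt},k}}&&\text{by (5).}
\end{aligned}\tag{7}$$

Let $\beta_k=\|M_k(\mathbf 1)-m_{K\mu_k}\|$. Because $\bar\omega$ is the midpoint of $\mathbf 1$ and $c_k$,

$$D(\bar\omega)\le\tfrac12\big[r_k+\beta_k+D(c_k)\big],\qquad 2P(\bar\omega)=P(c_k).$$

Substitute these into (7), and use $1+\sqrt2\le\frac52$ and $x/\sqrt2+\sqrt2\,y\le2\sqrt{x^2+y^2}$. Almost surely,

$$r_{k+1}\le\frac{r_k}{\sqrt2}+z_k,\qquad z_k=\beta_k+\tfrac52\Delta_k+2\sqrt{D(c_k)^2+P(c_k)^2}+2\sqrt{\varepsilon_{\mathrm{opt},k}}+g_k.\tag{8}$$

*Iteration.* Applying (1) to the candidates, conditionally on the data and the past, gives $\|\beta_k\|_{L^2}\le N^{-1/2}$. Lemma 1, condition (2), and the definition of $\varepsilon_{\mathrm{fit}}$ then give

$$\|z_k\|_{L^2}\le\frac5{2\sqrt n}+\frac{17}{2\sqrt N}+2\varepsilon_{\mathrm{cov}}+\sqrt2\,\varepsilon_{\mathrm{fit}}.$$

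Take $L^2$ norms in (8) and iterate. This uses only Minkowski's inequality, so no independence between rounds is needed. Since $\sum_{j\ge0}2^{-j/2}=2+\sqrt2<\frac72$ and $\|r_k\|_{L^2}^2=2\,\mathbb EF_{\mathrm M}(\mu_k)$, we obtain (6). □

### A.3 PROOF OF THEOREM 1

The last three terms of (6) sum to at most $42\varepsilon$. By Cauchy–Schwarz,

$$2\,\mathbb EF_{\mathrm M}(\mu_T)\le(2+9^2+42^2)\Big[2^{-T}F_0+\frac1n+\varepsilon^2\Big].$$

The coefficient is $1847<2000$, which proves (3). Applying the inverse inequality to $\mu_T$ proves (4). Finally, $F_0\le2$, so $2^{-T}F_0\le1/n$ whenever $T\ge\log_2(2n)$. □

### A.4 COMPLEMENTARY RESULTS

**More simulations give faster contraction.** Let $\rho=\eta_{\max}/m\le1$. The right side of (5) is then at most $\sqrt\rho\,P(\omega)+\Delta_k$. Starting (7) from

$$\widehat D+\sqrt\rho\,P\le\sqrt{1+\rho}\,\sqrt{2\widehat J_k}$$

gives $r_{k+1}\le\frac12\sqrt{1+\rho}\;r_k+z_k$ with the same $z_k$. Hence $2^{-T}$ can be replaced by $[(1+\rho)/4]^T$, which is the refined rate in Theorem 2 of Anonymous (2027).

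**The simulation cost.** The original theorem is accompanied by a cost estimate, whose derivation we include from Appendix B.2.1 of that paper. Suppose the hypotheses of Theorem 1 hold with a deterministic $\eta_{\min}\le\eta_k$ in place of $\eta_k$ in (2). Since $\|M_0(c_0)-M_0(\mathbf 1)\|\le\|c_0-\mathbf 1\|_\lambda$, Jensen's inequality and Cauchy–Schwarz give

$$2F_0\le\mathbb E\|m^\star-M_0(\mathbf 1)\|^2\le\mathbb E\big(\|m^\star-M_0(c_0)\|+\|c_0-\mathbf 1\|_\lambda\big)^2\le(1+\eta_{\min})\,\varepsilon^2.$$

Thus $\eta_{\min}\ge2F_0\varepsilon^{-2}-1$. As $2m\ge1+\eta_{\min}$, the prescribed budget satisfies $Nm\ge F_0\,\varepsilon^{-4}$.
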